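# AN "OUT-OF-KILTER" ALGORITHM FOR CONVEX POTENTIAL PROBLEMS, WITH OPTIMAL DEPENDENCE ON THE NUMBER OF BREAKPOINTS

Claude

*Autonomous unpublished manuscript*

We solve the minimum cost tension problem exactly for convex, piecewise linear or quadratic costs with arbitrary real data. The graph has $n$ vertices, $m$ arcs and no multiple arcs, and the kilter diagram of each arc has at most $K$ corners, stored in a sorted table. The expected number of arithmetic operations is $O(n^2m^2\log^4 n\cdot\log K)$, and the worst case is also $\log K$ times a polynomial in $n$. The factor $\log K$ is best possible.

## 1. Introduction

In 1971, Pla [18] transposed Fulkerson's "out-of-kilter" method [7] to tension problems, and proved that it stops after finitely many steps for all real data. His costs are linear, so that a kilter diagram has at most two corners. The number of steps can be exponential [9].

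Finiteness has since given way to polynomial bounds independent of the data. For linear costs such bounds are due to Hadjiat and Maurras [10] and, through the dual problem, to Orlin [16], who needs $O(n\log n\,(m+n\log n))$ operations. Convex costs lead to diagrams with many corners [15]. For $N$ linear pieces in all, Pinto and Shamir [17] need $O(N\log N\,(m+n\log N))$ operations. Végh [22] solves quadratic flow problems in $O(m^4\log m)$ operations, and piecewise quadratic costs are covered by giving each piece its own arcs.

These bounds grow at least linearly with the number of corners. The scaling methods [1, 11, 13] and the almost-linear methods [4, 23] have bounds which involve the size of the numbers or the accuracy required. For real data, the logarithmic bounds known to us concern special structures, such as selection in sorted columns [6] and fixed points of a few composed monotone functions [14].

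We obtain a logarithmic bound on general graphs. Suppose that there are no multiple arcs, and that each diagram is a monotone polygonal line given by a sorted table of at most $K$ corners. Then an exact optimum is found in

$$O(n^2m^2\log^4 n\cdot\log K)$$

expected operations, whereas any algorithm must read $\Omega(m\log K)$ corners to find an optimal tension and flow. A variant needs $O(n^2m\log n\,\log^3(nK))$ expected operations. Two devices are used:

(i) Each diagram is replaced by a sketch with at most $4m$ sides, which is refined where its solution lies and periodically coarsened. Each refinement is useful on at least one arc, although we cannot tell which. The argument is related to Clarkson's reweighting [5] and to the tentative search of Kirkpatrick and Snoeyink [14].

(ii) A total order is placed on the corners, instead of on the arcs as in [18]. It selects trial tensions, which a labeling process then corrects. The labeling process is the cost scaling of Goldberg and Tarjan [8] (see [1] for convex costs). Elimination by proximity goes back to Tardos [21], trial solutions of linear systems are used by Végh [22], and our count of trials adapts the sampling lemma of Karger, Klein and Tarjan [12].

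What we claim as new is the dependence on $K$. For linear costs, Orlin's bound is better than ours. Unlike Pla's, our process is not monotone. We count operations on real numbers, and make no claim about their binary length.

## 2. Definitions and notations

Throughout, $G=(X,U)$ is a connected directed graph with $n\ge2$ vertices and $m$ arcs. It has no loops or multiple arcs, so $n-1\le m\le n^2$. For $S\subset X$, the arcs leaving $S$ form $\omega^+(S)$, those entering $S$ form $\omega^-(S)$, and $\omega(S)$ is the union of the two.

A *potential* $\pi\in\mathbb R^X$ defines the *tension* $\theta_a=\pi_y-\pi_x$ on each arc $a=(x,y)$. A *flow* is a vector $\varphi\in\mathbb R^U$ conserved at every vertex. Tensions and flows are orthogonal. We put $\|\theta\|=\max_a|\theta_a|$. Logarithms are to base 2.

Given bounds $l_a\le u_a$, where $l_a=-\infty$ and $u_a=+\infty$ are allowed, the *deficit* of $S$ is

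$$\sum_{\omega^+(S)}l_a-\sum_{\omega^-(S)}u_a .$$

By Hoffman's theorem (see [19]), a flow within the bounds exists if and only if no set has positive deficit. One maximum flow computation yields either such a flow or a set of largest deficit. We call this computation a *test*.

By [20], a test takes $O(nm\log n)$ additions and comparisons. A blocking flow in a network without circuits, that is, a flow saturating an arc of every source–sink path, takes $O(m\log n)$.

## 3. Statement of the problem

3.1. Each arc $a$ has a *kilter line* $\Gamma_a\subset\mathbb R^2$. It is given by distinct *corners*

$$(\tau_1,\sigma_1),\dots,(\tau_k,\sigma_k),\qquad 1\le k\le K,$$

nondecreasing in both coordinates; we take $K\ge2$. Consecutive corners are joined by segments. A half-line leaves the first corner in a nonpositive direction, and another leaves the last corner in a nonnegative direction. These $k+1$ segments and half-lines are the *sides* of $\Gamma_a$.

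The line $\Gamma_a$ is the graph of the subdifferential of a closed convex function $f_a$, which is piecewise linear or quadratic on an interval and $+\infty$ elsewhere. The problem is:

$$\text{minimize }\ \sum_{a\in U}f_a(\theta_a)\ \text{ over all tensions }\theta. \tag{1}$$

A linear cost $c$ on an interval $[t,T]$, as in [18], corresponds to the corners $(t,c)$, $(T,c)$ and two vertical half-lines. An infinite bound corresponds to a horizontal half-line.

3.2. The corners of each line are stored in order in a table. An *operation* is an arithmetic operation or comparison on reals or indices, the reading of a table entry, or the drawing of a uniform random integer from a finite range.

## 4. Characterization of the optimal solutions

4.1. An arc is "in-kilter" if $(\theta_a,\varphi_a)\in\Gamma_a$; our flow has the opposite sign to that of [18]. An *equilibrium* is a pair of a tension and a flow for which every arc is in-kilter.

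If $(\theta^*,\varphi^*)$ is an equilibrium, then by orthogonality the cost of a tension $\theta$ exceeds that of $\theta^*$ by

$$\sum_a\bigl[f_a(\theta_a)-f_a(\theta_a^*)-\varphi^*_a(\theta_a-\theta^*_a)\bigr].$$

Each term is nonnegative, and vanishes exactly when $(\theta_a,\varphi_a^*)\in\Gamma_a$. The optimal tensions are therefore those in equilibrium with $\varphi^*$.

We use Minty's existence theorem [15, 19]. An equilibrium exists if and only if both of the following hold:

(M1) Some tension has each $\theta_a$ in the projection of $\Gamma_a$ on the first axis.

(M2) Some flow has each $\varphi_a$ in the projection of $\Gamma_a$ on the second axis.

These conditions involve only the ends of the tables. The first is checked by a shortest path computation in $O(nm)$ operations, the second by a test. If (M1) fails, (1) is infeasible. If only (M2) fails, raising the potential on a set of positive deficit drives the cost to $-\infty$.

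4.2. Call the problem *regular* if every $f_a$ is finite on $\mathbb R$ and the optimal tension is unique. A problem which has an equilibrium is made regular in two steps.

First fix a vertex $o$, and for each $x\ne o$ add an arc $(o,x)$ with cost $\eta\max(s,-ns)$ at tension $s$. These arcs may be parallel to old ones. Then cut each vertical half-line at ordinate $M$ or $-M$, and continue it horizontally. This at most doubles $m$ and adds at most two corners to a line.

**Proposition 1**

*For every small enough $\eta>0$, and then every large enough $M$, the new problem is regular, and its optimal tension $\theta(\eta)$ does not depend on $M$. Any limit of $\theta(\eta)$ as $\eta\to0$ solves (1).*

*Proof*

After the first step (M1) and (M2) still hold, so there is an equilibrium $(\theta(\eta),\varphi^*)$.

Suppose that two distinct potentials $\pi,\pi'$, both zero at $o$, are optimal. Exchanging them if necessary, we may assume that $\pi'-\pi$ has a positive maximum. Let $S$ be the set where it is attained; then $o\notin S$.

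The total cost is constant on the segment $[\pi,\pi']$, so each of its convex terms is affine there. The tension of each arc of $\omega(S)$ varies along the segment. At some point of the segment, all these arcs therefore lie in the interior of horizontal sides. The derivative of the cost with respect to raising the potential on $S$ must vanish at that point. It equals

$$A+\eta(p-nq),$$

where $A$ is a signed sum of ordinates of horizontal sides of the original lines, and $p,q$ are nonnegative integers with $1\le p+q=|S|\le n-1$. Since $p-nq\neq0$ and $A$ has finitely many possible values, this is impossible for small $\eta$.

Now let $M$ exceed every $|\varphi_a^*|$ and the absolute ordinate of every corner. The equilibrium survives the second step. Any optimal tension of the final problem is in equilibrium with $\varphi^*$, so it uses none of the new horizontal half-lines. Hence it equals $\theta(\eta)$.

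Finally, the added costs are nonnegative, and at a fixed solution of (1) they are $O(\eta)$. The original cost of $\theta(\eta)$ is thus within $O(\eta)$ of the minimum. The last assertion follows by lower semicontinuity. ∎

4.3. Consider a regular problem with optimal tension $\theta^*$, derived from $\pi^*$. Let $g_a^-$ and $g_a^+$ be the left and right derivatives of $f_a$. An arc is "$\epsilon$-in-kilter" if

$$g_a^-(\theta_a-\epsilon)\le\varphi_a\le g_a^+(\theta_a+\epsilon). \tag{2}$$

A number $\epsilon\ge0$ is *admissible* for $\theta$ if some flow satisfies (2) on all arcs. Every larger number is then admissible too.

**Proposition 2**

*In a regular problem, $\|\theta-\theta^*\|$ is admissible for $\theta$. Conversely, if $\epsilon$ is admissible for $\theta$, then $\|\theta-\theta^*\|\le n\epsilon$.*

*Proof*

An equilibrium flow proves the first assertion.

Let the flow $\varphi$ satisfy (2). Suppose that two consecutive values of $\pi^*-\pi$ differ by more than $\epsilon$, and let $S$ be the set of vertices above this gap. Then $\theta^*_a>\theta_a+\epsilon$ on $\omega^-(S)$, and $\theta^*_a<\theta_a-\epsilon$ on $\omega^+(S)$. By (2) and convexity, lowering $\pi^*$ on $S$ by a small $t>0$ changes the cost by at most

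$$t\Bigl(\sum_{\omega^+(S)}\varphi_a-\sum_{\omega^-(S)}\varphi_a\Bigr)=0 .$$

This contradicts uniqueness. So the values of $\pi^*-\pi$ lie in an interval of length $(n-1)\epsilon$. ∎

## 5. Statement of the algorithm

5.1. The main procedure keeps each $\Gamma_a$ divided into *cells*, which are runs of consecutive sides. Each cell carries a binary tree whose leaves are its sides, in order. To *split* a cell is to remove the root of its tree, which leaves two cells. To *join* two adjacent cells is to place a new root above their trees.

The *sketch* of $\Gamma_a$ keeps the cells consisting of one side, and replaces every other cell by its *chord*. The chord of a bounded cell is the segment between its ends. If the cell has only one end, its chord is the half-line of slope 1 leaving that end on the side of the cell. If the cell is the whole line, its chord is the diagonal of the plane, with a nominal corner at the origin.

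(A). *Initialization*

a. If (M1) fails, there is no feasible tension: STOP. If (M2) fails, there is no finite optimum: STOP.

b. Make each $\Gamma_a$ a single cell, with the tree obtained by repeated bisection. This tree has depth at most $\lceil\log(K+1)\rceil$, and is represented implicitly by intervals of indices.

(B). *Solution of the sketches*

a. Find an equilibrium $(\theta,\varphi)$ for the sketches, by the procedure of 5.2.

b. Call the arc $a$ *doubtful* if $(\theta_a,\varphi_a)$ lies on a chord which is neither horizontal nor vertical, and is not an end of that chord.

c. If no arc is doubtful, $(\theta,\varphi)$ is an equilibrium for the given lines: STOP.

(C). *Splitting and joining*

a. On each doubtful arc, split the cell whose chord contains $(\theta_a,\varphi_a)$.

b. At every $2m$-th execution of (C), join the cells of each line in pairs: the first with the second, the third with the fourth, and so on.

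c. Go to (B).

5.2. The auxiliary procedure applies to any problem of section 3 which has an equilibrium.

It treats the numbers $M$ and $\eta$ of 4.2 as symbols. Tensions, flows and tolerances are stored as expressions $uM+v+w\eta$, and are compared lexicographically by $(u,v,w)$. They are only added, compared, or multiplied by reals independent of $M$ and $\eta$. Note that the slopes of the nonvertical sides are such reals.

Within this procedure, $m$ is the number of arcs of the regular problem and $N$ is its total number of corners.

(D). *Ordering of the corners*

a. Make the problem regular, and put $L=\lceil\log N\rceil$.

b. For each arc $a$, draw $\xi_a$ uniformly and independently from $\{0,\dots,2^L-1\}$. The *level* of the $i$-th corner of $a$ is the largest $j\le L$ such that $2^j$ divides $i+\xi_a$.

c. Let $\mathbf O$ order all corners by decreasing level, then by arc, then by index. Regard each corner as an edge parallel to its arc. For a set $Z$ of corners, let $T(Z)$ be the forest obtained by scanning $Z$ in the order $\mathbf O$ and keeping each corner which closes no cycle.

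d. Declare all corners *alive*. An arc with no corner alive will be called *dead*. Step (H) assigns to each dead arc a side, with equation $\varphi_a=\alpha_a+\beta_a\theta_a$.

(E). *Trial tension*

a. Let $Z$ be the set of corners alive, and $T=T(Z)$.

b. Find the potential with $\pi_o=0$ whose tension satisfies

$$\theta_a=\tau_h\qquad(h\in T,\ h\text{ a corner of }a\text{ with abscissa }\tau_h) \tag{3}$$

and, for each component $S$ of $(X,T)$,

$$\sum_{\omega^-(S)}(\alpha_a+\beta_a\theta_a)=\sum_{\omega^+(S)}(\alpha_a+\beta_a\theta_a). \tag{4}$$

The ends of an arc which is not dead are connected in $T$, so (4) involves dead arcs only.

(F). *Choice of the tolerance*

a. If 0 is admissible for $\theta$, keep the real part $v$ of each component of $\theta$. Find by a test a flow in equilibrium with this tension for the lines as they were before (D), and RETURN the pair.

b. Consider the number 0 and the distances $|\tau_h-\theta_a|$, for all arcs $a$ and all corners $h$ of $a$. Among them find the largest inadmissible one, $s_0$, and the smallest admissible one, $s_1$. Put $s_1=+\infty$ if none is admissible. For $\epsilon=s_0+t$ with $0\le t<s_1-s_0$, the bounds (2) take the form

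$$l_a-t\,b_a^-\le\varphi_a\le u_a+t\,b_a^+ . \tag{5}$$

The numbers $b_a^\pm\ge0$ are slopes of sides, and are called *rates*. Let $R$ be the set of positive rates.

c. Test (5) with all bounds of positive rate dropped. If there is no flow, put $\epsilon=s_1$ and go to f.

d. For $b\in R$, let $\nu(b)$ be $1/b$ times the largest deficit in (5) at $t=0$, when the bounds of rate greater than $b$ are dropped. It is computed only when needed.

For $J\subset R$, the *$(J,t)$-system* is (5) with each positive rate rounded up to the nearest element of $J$. A bound whose rate exceeds all elements of $J$ is dropped.

e. Order $R$ at random, and let $J_i$ consist of its first $\min(2^i,|R|)$ elements. Put $\lambda=0$. For $i=0,\dots,\lceil\log|R|\rceil$, repeat the following as long as the $(J_i,2\lambda)$-system has no flow:

> Take a set of positive deficit, let $b$ be the largest rounded rate among the bounds occurring in this deficit, and put $\lambda=\nu(b)$.

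At the end put $\epsilon=\min(s_1,\,s_0+2\lambda)$.

f. Find a flow $\varphi$ satisfying (2).

(G). *Labeling process*

Perform the following *pass* $\lceil\log(18mn^2)\rceil$ times.

a. Halve $\epsilon$, and put $\psi_a=g_a^+(\theta_a)$ on every arc. The *excess* of a vertex is its inflow minus its outflow under $\psi$. Vertices of positive excess are *sources*, and those of negative excess are *sinks*.

b. If there is no source, put $\varphi=\psi$ and end the pass.

c. An arc $a=(x,y)$ is *labeling* from $x$ to $y$ if $\psi_a<g_a^-(\theta_a)$, and from $y$ to $x$ if $\psi_a>g_a^+(\theta_a)$. Its *capacity* is the difference between the two sides of the inequality. Label the sources and all vertices which can be reached from them along labeling arcs.

d. d₁ (*Breakthrough*) If a sink is labeled, take an elementary labeling path to it from a source. Send along the path the largest amount allowed by its capacities and by the absolute excesses of its ends. Go to b.

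d₂ (*Non-breakthrough*) Otherwise lower $\pi$ by $\epsilon$ on the labeled vertices, and go to b.

(H). *Elimination of corners*

a. Put $\gamma=n\epsilon$. A corner $h$ of $a$ is now alive if and only if $|\tau_h-\theta_a|\le2\gamma$.

b. Assign to each newly dead arc $a$ the side of $\Gamma_a$ lying above the abscissa $\theta_a$. Go to (E).

## 6. Proof of the validity of the algorithm

We begin with the main procedure, and suppose that (A) has not stopped. Fix an equilibrium $(\theta^*,\varphi^*)$ for the given lines, and on each line fix a side containing $(\theta_a^*,\varphi_a^*)$. Let $\Psi$ be the sum of the depths of these sides in the trees of their current cells, and let $\Psi_0$ be its initial value.

**Proposition 3**

*The sketches always have an equilibrium, and no line has more than $4m$ cells. Step (B) is executed at most $2\Psi_0+1$ times, and its last execution gives an equilibrium for the given lines.*

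*Proof*

The two projections of a chord contain those of its cell. Hence the sketches satisfy (M1) and (M2).

A line gains at most $2m$ cells between two executions of (C)b. By induction, it has at most $4m$ cells before such an execution and at most $2m$ after it.

The ends of a chord are corners, and a horizontal or vertical chord coincides with its cell. So an arc which is not doubtful has $(\theta_a,\varphi_a)\in\Gamma_a$. This justifies (B)c. By the monotonicity of $\Gamma_a$, such an arc also satisfies

$$(\theta_a-\theta_a^*)(\varphi_a-\varphi^*_a)\ge0. \tag{6}$$

Now let $a$ be doubtful, and suppose that its fixed side is not in the cell about to be split. Then $(\theta_a^*,\varphi_a^*)$ is, in both coordinates, at most the lower end of the cell or at least its upper end. The point $(\theta_a,\varphi_a)$ is strictly above the lower end and strictly below the upper end, in both coordinates. Thus (6) holds strictly.

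By orthogonality, the left sides of (6) have sum zero over all arcs. Therefore, if there are doubtful arcs, at least one of them has its fixed side in the cell which is split.

It follows that each execution of (C)a lowers $\Psi$ by at least 1. Each joining in (C)b raises $\Psi$ by at most $m$ over all lines, and it occurs once in $2m$ executions. After $r$ executions of (C), we have $0\le\Psi\le\Psi_0-r+r/2$, whence $r\le2\Psi_0$. ∎

We turn to the auxiliary procedure. In Propositions 4 to 7 the problem is regular, with real data and optimal tension $\theta^*$. The symbols $M$ and $\eta$ are dealt with in Proposition 8.

**Proposition 4**

*If $\theta\ne\theta^*$, step (F) finds an admissible $\epsilon$ with $0<\epsilon\le2m\|\theta-\theta^*\|$. It uses $O(\log N+\log^2n)$ tests in expectation and $O(\log N+m)$ tests at worst. Its searches in the tables take $O(m\log^2N)$ operations.*

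*Proof*

By Proposition 2, the number 0 is not admissible.

The distances in (F)b form at most $2m$ sorted lists, which can be read from the tables. Take the median of each remaining list, weight it by the length of the list, and test the weighted median of these medians. This decides the admissibility of at least a quarter of the remaining distances. So $O(\log N)$ tests suffice, each prepared in $O(m\log N)$ operations.

Write the deficit of $S$ in (5) as $d(S)-t\,b(S)$. Here $b(S)$ is a sum of at most $m$ rates, which we call the rates of $S$. Put

$$t^*=\max\{d(S)/b(S): d(S)>0\}\in(0,+\infty].$$

By Hoffman's theorem, the least admissible number is $\min(s_1,s_0+t^*)$. By Proposition 2, it is at most $\|\theta-\theta^*\|$. Step (F)c detects the case $t^*=+\infty$, and then takes this least number.

Suppose that $t^*$ is finite. We have three facts.

(i) $\nu(b)\le mt^*$ for all $b\in R$. Indeed, $d(S)\le t^*b(S)\le t^*mb$ when all rates of $S$ are at most $b$.

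(ii) If $S$ has positive deficit in the $(J,t)$-system and $b$ is its largest rounded rate, then $b\in J$ and $\nu(b)>t$. Indeed, $d(S)>0$, so $S$ has a positive rate; moreover $d(S)>tb$, and all rates of $S$ are at most $b$.

(iii) If the $(J,t)$-system has a flow, then $\nu(b)\le mt$ for all $b\in J$. Indeed, rates at most $b$ remain at most $b$ after rounding.

At the end of (F)e the $(R,2\lambda)$-system has a flow. With (i), this gives $t^*\le2\lambda\le2mt^*$, which proves the assertion on $\epsilon$.

By (ii), each failed test more than doubles $\lambda$. No rate is therefore used twice, and there are at most $|R|\le2m$ failures. At most one of them occurs for $i=0$.

For $i\ge1$, let $V$ be the maximum of $\nu$ on $J_{i-1}$. By (iii), stage $i$ starts with $V\le2m\lambda$. After $\lceil\log 2m\rceil$ failures we have $\lambda\ge V$, and each further failure uses a new $b\in J_i-J_{i-1}$ with $\nu(b)>V$. By symmetry, the expected number of such rates is at most $2^{i-1}/(2^{i-1}+1)<1$. Summing over the stages gives $O(\log^2n)$ expected tests. ∎

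**Proposition 5**

*Each pass of (G) ends with a flow satisfying (2) for the halved $\epsilon$. It has at most $3n$ non-breakthroughs, and can be performed in $O(nm\log N)$ operations.*

*Proof*

Let $\pi^0,\theta^0,\varphi^0$ be the values at the start of the pass. They satisfy (2) with $2\epsilon$. We show that $(\theta,\psi)$ always satisfies (2), and that the labeling arcs never form a circuit. Both statements hold at first, since all arcs are in-kilter and none is labeling.

A breakthrough moves some values $\psi_a$ towards $[g_a^-(\theta_a),g_a^+(\theta_a)]$ without passing it. It preserves (2), and creates no labeling arc, source or sink.

Consider a non-breakthrough with labeled set $S$. An arc $a\in\omega^+(S)$ is not labeling out of $S$, so

$$g_a^-(\theta_a)\le\psi_a\le g_a^+(\theta_a+\epsilon).$$

Its tension becomes $\theta_a+\epsilon$. It then still satisfies (2), and is not labeling into $S$. The arcs of $\omega^-(S)$ behave symmetrically, and the other arcs are unchanged. Hence no circuit appears.

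Suppose that $x$ is a source after $i$ non-breakthroughs. Its potential has been lowered $i$ times, and those of the present sinks have never been lowered. Decomposing $\varphi^0-\psi$ gives an elementary chain from $x$ to a sink, with $\psi_a<\varphi_a^0$ on its forward arcs and $\psi_a>\varphi^0_a$ on its reverse arcs. On a forward arc,

$$g_a^-(\theta_a-\epsilon)\le\psi_a<\varphi_a^0\le g_a^+(\theta_a^0+2\epsilon),$$

whence $\theta_a-\theta_a^0\le3\epsilon$. On a reverse arc, likewise, $\theta_a^0-\theta_a\le3\epsilon$. Adding along the chain gives $i\epsilon\le3(n-1)\epsilon$.

Each run of consecutive breakthroughs builds a blocking flow in a network without circuits, the sources and sinks being limited by their absolute excesses. The capacities are found in $O(m\log N)$ operations, and the blocking flow in $O(m\log n)$. ∎

Call one execution of (E)–(H) a *round*; the last round ends at (F)a. The *error* of a corner $h$ of $a$ is

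$$e(h)=|\tau_h-\theta_a^*| .$$

Let $Z_r$ and $T_r$ be the sets used at step (E) of round $r$. Let $\Delta_r$ be the largest error in $T_r$, with $\Delta_r=0$ if $T_r$ is empty. Let $\gamma_{r+1}$ be the value of $\gamma$ computed in round $r$, and put $\gamma_1=+\infty$.

**Proposition 6**

*In every round,*

$$\{h: e(h)\le\gamma_r\}\subset Z_r\subset\{h:e(h)\le3\gamma_r\}, \tag{7}$$

*and for each dead arc, $\theta_a^*$ is interior to the range of abscissas of its assigned side. The system (3)–(4) has a unique solution, and this solution satisfies $\|\theta-\theta^*\|\le n\Delta_r$. If the round is not the last, then*

$$0<9\gamma_{r+1}\le\Delta_r\le3\gamma_r\qquad\text{and}\qquad Z_{r+1}\subset Z_r. \tag{8}$$

*Proof*

The first sentence holds for $r=1$. Assume it for round $r$.

We first show that every nonempty proper set $S$ has in $\omega(S)$ either an edge of $T_r$ or a dead arc with $\beta_a>0$. Otherwise $\omega(S)$ would consist of dead arcs with horizontal sides. The cost would then be affine under small shifts of $\pi^*$ on $S$, contrary to the uniqueness of $\theta^*$.

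Consequently the sum of $\alpha_a\theta_a+\frac12\beta_a\theta_a^2$ over the dead arcs is a strictly convex quadratic function on the affine space defined by (3) and $\pi_o=0$. Equations (4) are its stationarity conditions, so they have a unique solution.

The tension $\theta^*$ also satisfies (4), because an equilibrium flow equals $\alpha_a+\beta_a\theta^*_a$ on each dead arc. Suppose that two consecutive values of $\pi^*-\pi$ differ by more than $\Delta_r$, and let $S$ be the set above the gap. By (3), no edge of $T_r$ is in $\omega(S)$, so $S$ is a union of components. Subtracting the equations (4) for $\theta$ from those for $\theta^*$, and summing over these components, gives

$$\sum_{\omega(S)}\beta_a\,|\theta_a^*-\theta_a|=0 .$$

None of these differences is zero. So all these $\beta_a$ vanish, which we have just excluded. Hence $\|\theta-\theta^*\|\le n\Delta_r$.

If the round is not the last, (F) gives $0<\epsilon\le2mn\Delta_r$. Step (G) divides $\epsilon$ by at least $18mn^2$, so $0<\gamma_{r+1}\le\Delta_r/9$. By Propositions 5 and 2, the tension used in (H) is within $\gamma_{r+1}$ of $\theta^*$. This gives (7) for round $r+1$, and the assertion on the newly dead arcs.

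Finally, $\Delta_r\le3\gamma_r$ by (7). Thus $3\gamma_{r+1}\le\gamma_r$, and $Z_{r+1}\subset Z_r$. ∎

To count the rounds we introduce a second order $\prec$ on the corners, independent of the random draws. On each arc $a$, fix an index $i_a$ of least error. Order the corners by increasing error, then by the distance of their index from $i_a$, then arbitrarily. Along a table the errors are first nonincreasing and then nondecreasing. So every initial segment of $\prec$ meets each table in an interval of indices.

Call $h$ a *record* if $h\in T(\{h':h'\preceq h\})$, and let $\rho$ be the number of records.

**Lemma**

*We always have $\rho\le m(L+1)$, and the expectation of $\rho$ is at most $nL$.*

*Proof*

Each arc has at most one corner of level $L$. The expected number of such corners is $N/2^L\le1$.

Fix $j<L$. Let $h_a$ be the $\prec$-first corner of $a$ with level at least $j$, if there is one. We claim that a record $h$ of level $j$ on $a$ must be $h_a$.

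Suppose that $h_a\prec h$. Either $h_a$ has level greater than $j$, or it has level $j$, and then a corner of greater level lies between $h_a$ and $h$ in the table. In both cases a corner parallel to $h$ precedes it in both orders. So $h$ is not a record. This proves the claim, and with it the first assertion.

Condition on the residues of the $\xi_a$ modulo $2^j$. They determine the corners $h_a$. The events "$h_a$ has level greater than $j$" are then independent, each with probability $1/2$.

Scan the $h_a$ in the order $\prec$, building a forest. Call $h_a$ *free* if its ends are not yet connected in this forest, and add it if it is free and has level greater than $j$. A record of level $j$ is free, since the edges already added precede it in both orders.

Whether $h_a$ is free is decided before its level is examined. So the expected number of free corners of level $j$ equals the expected number of corners added, which is at most $n-1$. Summing over the levels gives $(n-1)L+1\le nL$. ∎

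**Proposition 7**

*We have $\sum_r|T_r-T_{r+1}|\le2\rho$, and there are at most $2\rho+1$ rounds.*

*Proof*

The construction of the forests shows that

$$Y\subset Y'\ \Longrightarrow\ T(Y')\cap Y\subset T(Y)\ \text{ and }\ |T(Y)|\le|T(Y')|. \tag{9}$$

Consider a round $r$ which is not the last. Put $Y=\{h:e(h)\le\gamma_{r+1}\}$ and $Y'=\{h:e(h)\le3\gamma_r\}$. Then $Y\subset Z_{r+1}\subset Z_r\subset Y'$, and (9) gives

$$|T_r-T_{r+1}|\le|T_r|-|T_r\cap Y|\le|T(Y')|-|T(Y')\cap Y|=|T(Y')-Y| .$$

Since $Y'$ is an initial segment of $\prec$, (9) also shows that all elements of $T(Y')$ are records. So $|T_r-T_{r+1}|$ is at most the number of records with error in $(\gamma_{r+1},3\gamma_r]$. By (8), no number belongs to more than two of these intervals. This proves the first assertion.

By (7) and (8), a corner of $T_r$ with error $\Delta_r$ is not in $Z_{r+1}$. Thus every round but the last contributes at least 1 to the sum. ∎

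**Proposition 8**

*On a problem which has an equilibrium, the auxiliary procedure returns one, in $O(n^2m\log n\,\log^3N)$ expected operations. If $N=O(m^2)$, it never uses more than $O(nm^3\log^2n)$ operations.*

*Proof*

First let $\eta$ and $M$ be real numbers as in Proposition 1, and count the operations until (F)a finds $\theta=\theta^*$.

The corners alive on an arc form an interval of indices. Only the $\mathbf O$-first of them can enter $T$, and it is found by bisection. Hence (E)a and (H) take $O(m\log N)$ operations per round.

With multipliers for (3), the system of (E)b has a matrix of order $2(n-1)$, namely

$$\begin{pmatrix}\Lambda&P^{\mathsf T}\\ P&Q\end{pmatrix}.$$

Here $\Lambda$ is the Laplacian of the dead arcs with weights $\beta_a$, the vertex $o$ being omitted. The rows of $P$ are the incidence vectors of the edges of $T$, padded with zero rows. The matrix $Q$ is diagonal, with 1 at the zero rows of $P$ and 0 elsewhere. The whole matrix is nonsingular, because the incidence vectors of a forest are independent and $\Lambda$ is positive definite on the kernel of $P$, by the proof of Proposition 6.

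We maintain its inverse. The death of an arc is a change of rank at most 1. The departure or arrival of an edge of $T$ is a change of rank at most 2, and by (9) there are no more arrivals than departures. If the changes between two rounds have total rank at most $k$, the inverse is updated in $O(n^2k)$ operations: by the Woodbury formula if $k\le n$, and by a new inversion otherwise. By Proposition 7, all executions of (E)b together cost $O(n^3+n^2m+n^2\rho)$.

By Propositions 4 and 5, the rest of a round has expected cost $O(nm\log n\,\log^2N)$, conditionally on all earlier draws. The number $\rho$ depends only on the $\xi_a$. Proposition 7 and the lemma therefore give the expected bound. If $N=O(m^2)$, there are at worst $O(m\log n)$ rounds, each costing $O(nm^2\log n)$ apart from (E)b. This gives the second bound.

It remains to justify the symbols. For every $N$, the same propositions bound the length of a run with real $\eta$ and $M$ by a number $W$ depending only on $n$, $m$ and $N$. Over all draws, the first $W+1$ steps of the symbolic runs contain finitely many comparisons. For every small enough $\eta$, and then every large enough $M$, these have the same outcomes as the real comparisons. So the symbolic and real runs coincide.

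The final tension $uM+v+w\eta$ thus equals $\theta(\eta)$ for all such $\eta$ and $M$. By Proposition 1, $u=0$ and $v$ is optimal. By 4.1, the flow sought in (F)a exists. ∎

Before concluding, we show that a factor $\log K$ is unavoidable.

**Proposition 9**

*On every graph $G$, an algorithm which always finds an equilibrium when there is one must read, on some instance, at least $\frac m2\log(K-1)$ corners in expectation. If only an optimal tension is required, it must read at least $(n-1)\log(K-1)$.*

*Proof*

Fix a spanning tree. Give each arc outside the tree the horizontal axis as its kilter line, which forces $\varphi=0$ everywhere. For each tree arc choose $j_a\in\{1,\dots,K-1\}$. Give it the corners $(i,-1)$ for $1\le i\le j_a$ and $(i,1)$ for $j_a<i\le K$, with horizontal half-lines. The optimal tension has $\theta_a=j_a+\frac12$ on the tree.

There are $(K-1)^{n-1}$ different answers, and each reading has at most two outcomes. For any fixed random draws, the mean number of readings over these instances is therefore at least $(n-1)\log(K-1)$. Averaging over the draws gives the second assertion.

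Now exchange the two coordinates, and exchange the roles of the tree and its complement. Then $\theta=0$, and $\varphi_a=j_a+\frac12$ outside the tree. This gives the bound $(m-n+1)\log(K-1)$. One of $n-1$ and $m-n+1$ is at least $m/2$. ∎

We can now state the main result.

**Theorem**

*Let $G$ be connected, without loops or multiple arcs. Let each kilter line be given by a sorted table of at most $K$ corners with arbitrary real coordinates, where $K\ge2$. The algorithm always terminates. It either finds an equilibrium, and hence an optimal tension, or correctly reports that the problem is infeasible or unbounded. Moreover:*

*(i) It reads $O(m^2\log K)$ corners, and performs $O(n^2m^2\log^4n\cdot\log K)$ operations in expectation.*

*(ii) For all random draws it performs $O(nm^4\log^2n\cdot\log K)$ operations, so that fixing the draws gives a deterministic algorithm with this bound.*

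*(iii) If, after (A)a, the auxiliary procedure is applied directly to the given lines, the expected number of operations is $O(n^2m\log n\,\log^3(nK))$.*

*On each fixed graph, the order $\log K$ in (i) and (ii) is best possible.*

*Proof*

Step (A) is justified in 4.1. We have $\Psi_0\le m\lceil\log(K+1)\rceil$, so by Proposition 3 there are $O(m\log K)$ calls of the auxiliary procedure, each with $N=O(m^2)$. Between two calls, at most $m$ new corners are read, and the cells and sketches are updated in $O(m^2)$ operations. Proposition 8 now gives (i) and (ii). It gives (iii) with $N=O(mK)$. The last assertion is Proposition 9. ∎

## 7. Splitting and joining: a general tool for separable problems

The proof of Proposition 3 does not depend on the shape of the initial trees. This lets us recover a familiar advantage of out-of-kilter methods, the use of a previous solution.

Suppose that a starting side is given on each line, and that some equilibrium lies $D_a$ sides away from it on arc $a$. Use the tree of unbounded search [2]: on either side of the start, cut off successive blocks of $1,2,4,\dots$ sides, and bisect each block. Then $\Psi_0=O(\sum_a\log(2+D_a))$, and the expected number of operations is

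$$O\Bigl(n^2m\log^4n\cdot\sum_{a\in U}\log(2+D_a)\Bigr).$$

The number $K$ no longer appears. The same proof therefore gives finite termination, with this bound, for lines having infinitely many corners indexed by consecutive integers. In that case we must assume that an equilibrium exists, and omit (A)a.

Nor does Proposition 3 use the graph, except through orthogonality and the existence criterion (M1)–(M2). For polygonal lines, that criterion holds for any subspace of $\mathbb R^m$ and its orthogonal complement [19, chapter 11]. Consider, then, a separable convex program over any such subspace, with kilter lines as in section 3, and suppose that it has an equilibrium. An equilibrium is found by solving at most $2m\lceil\log(K+1)\rceil+1$ programs, together with their duals. They have the same constraints and at most $4m$ pieces per variable.

We have not determined the best factor in front of $\log K$. For the number of corners read, our bounds place it between the orders $m$ and $m^2$.
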